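\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}

\title{When Independence is Enough: a Sharp Tail Criterion for\\ VAR--LiNGAM Recovery under Misspecified Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence of the recovered shocks is the main evidence for a structure estimated by VAR--LiNGAM. If the fitted dynamics are wrong, the residuals contain an omitted term, which we take to be independent of the current shocks and otherwise unknown. We determine when such a term can make a wrong structure exactly independent. The basis is a general criterion: adding an independent vector can give a random vector independent coordinates with finite $p$th moments if and only if its unit-cube probabilities are bounded by a product of summable sequences with finite $p$th moments. For independent shocks, this yields the exact set of structures that can pass a population independence check. For independent Student shocks with finite variance, passing implies the correct structure under every finite-variance omitted term if and only if no shock has more than five degrees of freedom. Otherwise there is a stationary nonlinear VAR whose linear residuals are white noise and have independent components under a wrong structure. If the omitted term has all exponential moments, it is enough that the shocks be independent and all non-Gaussian. A single exponential moment does not suffice.
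\end{abstract}

\section{Introduction}
\label{sec:intro}
Distribution-based identification turns VAR residuals into structural shocks by finding the linear transformation that makes them independent. For non-Gaussian shocks that transformation is unique up to labels and scales \citep{comon1994}, and VAR--LiNGAM reads an acyclic graph from it \citep{shimizu2006,hyvarinen2010,moneta2013}. The argument presumes that the residuals are the true innovations. In applications they come from a short linear autoregression on a few variables.

\citet{doan2026} ask what evidence justifies a structural reading of the output. They propose four checks, or layers: admissibility of the reduced form, non-Gaussianity, independence of the recovered shocks, and bootstrap persistence of the edges. They treat the third as decisive, show that the fourth cannot replace it, and allow no layer to compensate for another. Their protocol maintains linearity and the absence of hidden common causes, and their non-nestedness result assumes the correct lag order. This paper asks how much the decisive layer proves without these conditions. Suppose that the recovered shocks are exactly independent, but the dynamics may be wrong in an unknown way. Must the contemporaneous structure be right?

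The residual is then $u_t=Ce_t+m_t$, where $e_t$ holds the shocks and $m_t$ is whatever the fitted model missed. If $m_t$ is a linear function of finitely many independent variables, the Darmois--Skitovich theorem answers the question. With nonlinear dynamics or hidden states, $m_t$ can have any joint law, and its dependence might cancel the dependence that a wrong structure creates. We call this \emph{masking}.

Our first contribution is a necessary and sufficient condition for masking, valid for every random vector and every moment order $p\ge0$ (Theorem~\ref{thm:mask}). For independent shocks it gives the exact set of structures that can pass (Theorem~\ref{thm:load}). A shock $\xi$ can load on $k$ independent recovered shocks with finite $p$th moments precisely when
\[
\sum_{n\in\Z}(1+|n|)^p\,\Pr(n\le \xi<n+1)^{1/k}<\infty .
\]
For independent Student shocks and finite variances, the resulting threshold is \emph{five degrees of freedom}. If no shock exceeds it, even pairwise independence implies the correct structure, whatever the omitted term. If one shock exceeds it, a wrong structure can have serially uncorrelated residuals and exactly independent non-Gaussian recovered shocks (Proposition~\ref{prop:dyn}). Non-Gaussianity, which identifies the structure under correct dynamics, is therefore not the condition that validates it under unknown dynamics.

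Our second contribution is a Darmois--Skitovich theorem with a nuisance vector of arbitrary dependence (Theorem~\ref{thm:light}). If $m_t$ has all exponential moments and the shocks are independent and all non-Gaussian, independence implies the correct structure. The shocks need no moments. The conclusion fails if $m_t$ is only required to have some exponential moment. Together the two contributions cover stable nonlinear dynamics driven by independent shocks that are either light-tailed and non-Gaussian, or Student with similar degrees of freedom (Corollary~\ref{cor:stable}).

These are population statements, but the positive ones have a sample counterpart. For stationary mixing data, convergent lag coefficients and unmixing estimates that do not degenerate, the probability that the block-permutation diagnostic of \citet{doan2026} supports a structure bounded away from the truth tends to zero (Proposition~\ref{prop:sample}).

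All the results concern the impact matrix, up to labels and scales. They do not validate the lag coefficients or the recovered shock series. Proofs are in the appendices.

\section{Related literature}
\label{sec:lit}
\subsection{Distribution-based identification}
The Darmois--Skitovich theorem states that if two linear forms in finitely many independent variables are independent, every variable entering both is Gaussian \citep{kagan1973}. It underlies \citet{comon1994} and the SVAR results of \citet{lanne2017}. Extensions allow non-fundamental linear dynamics \citep{gourieroux2020}, additive noise with restricted dependence \citep{bonhomme2009}, a single independent shock \citep{fiorentini2024}, or restrictions weaker than independence \citep{mesters2024,mesters2026}. Heavy tails are used for structural analysis within specified linear models by \citet{gnecco2021} and \citet{davis2023}. These papers ask whether a model identifies its parameters. We ask whether an exact fit of the standard model can mislead when the residual contains an unrestricted independent term.

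\subsection{Independence as a specification check}
\citet{montielolea2022} argue that the independence assumption should be tested, and \citet{amengual2024} provide tests. \citet{doan2026} use the joint kernel statistic dHSIC of \citet{pfister2018}, and \citet{duong2026} use pairwise statistics in a banking network. Closest to our question are \citet{entner2011} and \citet{tashiro2014}, who use independence of residuals to establish that a relation is unconfounded. Their confounders are finitely many independent variables entering linearly, so the Darmois--Skitovich theorem applies. Our results show when this type of inference survives without that structure.

\subsection{Decomposition of probability laws}
Masking asks which laws are convolution factors of a product law. The classical theory of such factors is in \citet{linnik1977}, and our proof of Theorem~\ref{thm:light} uses its standard tools: zeros of entire transforms and their growth on the real axis. Exponential variables give a familiar case of masking, since the minimum of two independent ones is independent of their difference \citep{ferguson1964}.

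The necessity part of our criterion compares a joint probability with a product of marginal ones. Such comparisons are a classical way to prove the existence of moments in characterizations of the normal law \citep{bryc1995}. We apply them to unit cubes instead of tails. The sufficiency part uses local Fourier inversion, as in \citet{wiener1932}, and the idea of making a signed function nonnegative by convolution \citep{ruzsa1983}. Here the convolving law must also be a product with prescribed moments. To our knowledge the resulting criterion is new.

\section{Framework: omitted dynamics, support and correctness}
\label{sec:fw}
Let $y_t\in\R^d$ with $d\ge2$, and let $|\cdot|$ be the maximum norm. The data satisfy
\[
y_t=\mu_t+Ce_t ,
\]
where $C$ is non-singular and the $e_t$ are i.i.d. The vector $\mu_t$ and the past of $y$ are measurable with respect to a $\sigma$-field $\mathcal F_{t-1}$, and $e_t$ is independent of $\mathcal F_{t-1}$. The analyst subtracts an $\mathcal F_{t-1}$-measurable predictor, for example the population least-squares VAR of a chosen order. The residual is
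\begin{equation}\label{eq:res}
u_t=Ce_t+m_t,\qquad m_t\ \text{independent of}\ e_t .
\end{equation}
The \emph{omitted term} $m_t$ may contain missing lags, nonlinearities and omitted variables. It may also contain contemporaneous additive hidden causes that are independent of $e_t$, since these can be placed in $\mathcal F_{t-1}$. We drop the time index when only one period is involved.

\subsection{Three objects}
A candidate structure is a non-singular matrix $W$, with recovered shocks $Wu$. Entry $(i,j)$ of $WC$ is the loading of true shock $j$ on recovered shock $i$.

\begin{definition}[Support]
$W$ has \emph{independence support} if the coordinates of $Wu$ are mutually independent, and \emph{pairwise support} if they are pairwise independent.
\end{definition}

\begin{definition}[Correctness]
$W$ is \emph{correct} if $WC$ is monomial, that is, has exactly one non-zero entry in each row and column.
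\end{definition}

\begin{definition}[Conclusiveness]
Given the law of $e$, support is \emph{conclusive} over a class of omitted terms if, for every $m$ in the class, every $W$ with independence support is correct.
\end{definition}

Independence support is the population version of the third layer of \citet{doan2026}. Since $WC$ is non-singular, $W$ is correct as soon as no true shock loads on two recovered shocks. We call $W$ \emph{acyclic} if row and column permutations make it triangular. The true structure is $C^{-1}$.

\subsection{Conditions on the shocks}
The loading criterion of Section~\ref{sec:load} tolerates some dependence among the true shocks.

\begin{assumption}\label{a:comp}
The law of $e$ has a density with respect to the product of its marginal laws, and this density is bounded above and away from zero.
\end{assumption}

Independent shocks satisfy the assumption. So does the shared-scale design of \citet{doan2026}, in which independent Student variables are multiplied by one lognormal variable $V$. To see this, let $f_j$ be the Student densities, with $\nu_j$ degrees of freedom. The joint density is $E\prod_jV^{-1}f_j(x_j/V)$. Up to constants, $f_j(x/V)/f_j(x)$ lies between $\min(1,V)^{\nu_j+1}$ and $\max(1,V)^{\nu_j+1}$. All positive and negative moments of $V$ are finite, so the joint density is within constant factors of $\prod_jf_j(x_j)$.

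\section{Which structures can receive independence support}
\label{sec:main}
\subsection{A criterion for masking}
Let $p\ge0$. Call a random vector $Z\in\R^d$ \emph{$p$-maskable} if there is a random vector $M$, independent of $Z$, such that the coordinates of $Z+M$ are mutually independent and have finite $p$th absolute moments. The case $p=0$ imposes no moment condition.

\begin{theorem}[Masking criterion]\label{thm:mask}
$Z$ is $p$-maskable if and only if there are numbers $w_n\ge0$, $n\in\Z$, with $\sum_n(1+|n|)^pw_n<\infty$ and
\begin{equation}\label{eq:dom}
\Pr\bigl(n_i\le Z_i<n_i+1\ \text{for all } i\bigr)\le w_{n_1}\cdots w_{n_d}
\qquad\text{for all }(n_1,\dots,n_d)\in\Z^d .
\end{equation}
In that case $M$ can be chosen so that the coordinates of $Z+M$ are i.i.d., with an even density and a compactly supported characteristic function.
\end{theorem}

Condition \eqref{eq:dom} places no restriction on dependence within a bounded region. In particular, every bounded vector is $p$-maskable for every $p$, even if its coordinates are all equal. The only obstruction comes from the tails.

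\subsection{Loadings and the threshold at five degrees of freedom}
\label{sec:load}
For a scalar random variable $\xi$ and an integer $k\ge1$, put
\[
S_{p,k}(\xi)=\sum_{n\in\Z}(1+|n|)^p\,\Pr(n\le\xi<n+1)^{1/k}.
\]
Thus $S_{p,1}(\xi)$ is finite exactly when $E|\xi|^p$ is.

\begin{theorem}[Attainable structures]\label{thm:load}
Let Assumption~\ref{a:comp} hold, let $p\ge0$ and let $W$ be non-singular. Write $k_j$ for the number of non-zero entries in column $j$ of $WC$. There is an omitted term for which $E|u|^p<\infty$ and $W$ has independence support if and only if
\[
S_{p,k_j}(e_j)<\infty\qquad\text{for every }j .
\]
\end{theorem}

Only the number of non-zero loadings matters, and their sizes do not. The root has a simple source. If a shock loads on two recovered shocks, a realization near $n$ places both near fixed multiples of $n$. Under independence the probability of this event is a product, so one of its two factors is at least its square root.

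\begin{corollary}[Conclusiveness]\label{cor:five}
Let Assumption~\ref{a:comp} hold and let $E|e|^p<\infty$. Support is conclusive over omitted terms with $E|m|^p<\infty$ if and only if
\begin{equation}\label{eq:crit}
S_{p,2}(e_j)=\infty\qquad\text{for every }j.
\end{equation}
Under \eqref{eq:crit}, pairwise support already implies correctness. If \eqref{eq:crit} fails and $C^{-1}$ is acyclic, the supported incorrect $W$ can be taken acyclic.
\end{corollary}

A Student variable with $\nu$ degrees of freedom has unit-interval probabilities of order $(1+|n|)^{-\nu-1}$. Hence
\begin{equation}\label{eq:student}
S_{p,k}<\infty\quad\Longleftrightarrow\quad \nu>k(p+1)-1 .
\end{equation}
For $p=2$, condition \eqref{eq:crit} says that $\nu_j\le5$ for every $j$. A moment argument would reach only $\nu_j\le4$: two independent variables with finite variances have a square-integrable product, so a shock common to both has a fourth moment. Above the threshold, support retains some content. A shock with $5<\nu\le8$ can load on two recovered shocks, but not on three.

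The $t_3$ shocks simulated by \citet{doan2026} satisfy \eqref{eq:crit} with $p=2$, with or without the shared scale. In the shared-scale case, Theorem~\ref{thm:load} with $W=C^{-1}$ shows that a finite-variance omitted term can hide the dependence of the true shocks entirely. In that design, support implies that the structure is right, but it does not imply that the true shocks are independent.

The positive half extends to time-varying volatility, for which we relax the i.i.d.\ assumption.

\begin{corollary}[Arbitrary volatility]\label{cor:vol}
Let $u_t=Ce_t+m_t$ with $e_{jt}=\sigma_{jt}\varepsilon_{jt}$, where $m_t$ and the $\sigma_{jt}>0$ are $\mathcal F_{t-1}$-measurable. Let the $\varepsilon_{jt}$ be Student variables with $\nu_j\le2p+1$, independent of each other and of $\mathcal F_{t-1}$. If $E|u_t|^p<\infty$, every $W$ with pairwise support is correct.
\end{corollary}

\subsection{Processes in which a wrong structure is supported}
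The omitted terms of Theorem~\ref{thm:load} arise in stationary time series, with or without hidden variables.

\begin{proposition}\label{prop:dyn}
Suppose that $WCe$ is $2$-maskable.

(i) For any stable lag matrices $\Phi_1,\dots,\Phi_q$ there is an i.i.d.\ sequence $(m_t)$, independent of $(e_t)$, such that
\[
y_t=\Phi_1y_{t-1}+\dots+\Phi_qy_{t-q}+m_t+Ce_t
\]
is also a correctly specified SVAR with impact matrix $W^{-1}$ and i.i.d., mutually independent, non-Gaussian shocks of finite variance.

(ii) If $e$ has an everywhere positive density, there is a Borel function $g$ such that $y_t=g(y_{t-1})+Ce_t$ has a stationary ergodic solution with finite variance and the following property. At every lag order, the population least-squares residuals are serially uncorrelated, each of them is non-Gaussian, and $W$ has independence support.
\end{proposition}

Take two independent $t_6$ shocks and a true edge $y_1\to y_2$. By Theorem~\ref{thm:load} and \eqref{eq:student}, the proposition applies to every $W$, including the reversed edge with any coefficient. In case (i), every diagnostic, bootstrap persistence included, has the same distribution as in a correctly specified model with that reversed edge. In case (ii), no variable is omitted and the true contemporaneous model is linear and acyclic, with independent non-Gaussian shocks. The only error is the linear form of the fitted lags.

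\section{Restricted dynamics}
\label{sec:restr}
\subsection{Light-tailed omitted terms}
Call a random vector $X$ \emph{light-tailed} if $Ee^{\lambda|X|}<\infty$ for every $\lambda>0$. Bounded vectors and finite Gaussian mixtures are examples. Constants count as Gaussian.

\begin{theorem}[Darmois--Skitovich with a nuisance vector]\label{thm:light}
Let $e$ have independent coordinates, let $m$ be light-tailed, and let $W$ be non-singular. If two coordinates of $Wu$ are independent, every shock that loads on both is Gaussian. Support is conclusive over light-tailed omitted terms if and only if no shock is Gaussian.
\end{theorem}

The dependence within $m$ is unrestricted, and the shocks need no moments. Unlike in the usual identification theorem, one Gaussian shock is too many. The tail condition on $m$ cannot be reduced to a single exponential moment.

\begin{proposition}\label{prop:laplace}
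Let the shocks be independent Laplace variables. For every non-singular $W$ there is an omitted term, with $Ee^{\lambda|m|}<\infty$ for some $\lambda>0$, under which $W$ has independence support.
\end{proposition}

\subsection{Stable systems}
In many models the omitted term inherits its tails from past shocks. Call the process \emph{stable} if, almost surely,
\begin{equation}\label{eq:stable}
|y_t|\le a_0+\sum_{k\ge0}\psi_k|e_{t-k}|,\qquad \psi_k\ge0,\quad\sum_k\psi_k<\infty .
\end{equation}
Stable VARMA processes driven by $e_t$ satisfy \eqref{eq:stable}. So do stationary solutions of $y_t=g(y_{t-1})+Ce_t$ when $\|g(y)\|\le a+b\|y\|$ in some norm, with $b<1$.

\begin{corollary}\label{cor:stable}
Let the shocks be mutually independent. Consider stable processes, with residuals from a linear VAR of any finite order and any fixed coefficients.

(i) If all shocks are light-tailed and non-Gaussian, pairwise support implies correctness.

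(ii) Let the shocks be Student, with degrees of freedom ranging from $\nu_{\min}>2$ to $\nu_{\max}$. If $\nu_{\max}<2\nu_{\min}+1$, pairwise support implies correctness. If $\nu_{\max}>2\nu_{\min}+1$, there is a stable, serially uncorrelated process whose least-squares residuals give independence support to an incorrect $W$.
\end{corollary}

Table~\ref{tab:sum} collects the cases.

\begin{table}[t]
\caption{\label{tab:sum}When independence support is conclusive.}
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\hline\hline
Omitted term & Shocks & Conclusive?\\
\hline
Unrestricted & Student & If and only if $\nu_{\max}\le1$\\
Finite variance & Student, $\nu_{\min}>2$ & If and only if $\nu_{\max}\le5$\\
Finite $p$th moment & Finite $p$th moment & If and only if every $S_{p,2}(e_j)=\infty$\\
From a stable process & Student, $\nu_{\min}>2$ & Yes if $\nu_{\max}<2\nu_{\min}+1$\\
 & & No if $\nu_{\max}>2\nu_{\min}+1$\\
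Some exponential moment & Laplace & No\\
All exponential moments & Any & If and only if none is Gaussian\\
\hline\hline
\end{tabular}
\end{center}
{\footnotesize\textbf{Note:} In every row the shocks are mutually independent, and independent of the omitted term.}
\end{table}

\section{The sample diagnostic}
\label{sec:sample}
Let $u_t=y_t-\Phi x_t$ and $\hat u_t=y_t-\hat\Phi x_t$, where $x_t$ holds a constant and a fixed number of lags. The diagnostic of \citet{doan2026} computes dHSIC, with Gaussian kernels, on $\hat W\hat u_1,\dots,\hat W\hat u_T$. It holds the first series fixed and permutes the other series independently in blocks of length $\ell$. We take $T=N\ell$, discarding any incomplete block. If $b$ of the $B$ permuted statistics are at least as large as the observed one, then $\hat p=(1+b)/(1+B)$. Support is declared when $\hat p>\alpha$.

\begin{assumption}\label{a:sample}
The process $(y_t)$ is strictly stationary and mixing in the ergodic-theoretic sense, with $E|y_t|<\infty$, and $\hat\Phi\to_p\Phi$. The matrices $\hat W$ and $\hat W^{-1}$, the bandwidths and their reciprocals are $O_p(1)$. Finally, $N\to\infty$, and $B$ is fixed with $1/(B+1)\le\alpha$.
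\end{assumption}

\begin{proposition}\label{prop:sample}
Let Assumption~\ref{a:sample} hold, and suppose that every $W$ with independence support for $u_t$ is correct. Let $\mathcal M$ be the set of monomial matrices. For every $\delta>0$,
\[
\Pr\bigl(\hat p>\alpha\ \text{ and }\ \operatorname{dist}(\hat WC,\mathcal M)\ge\delta\bigr)\to0 .
\]
\end{proposition}

Each positive result above supplies the second hypothesis. No mixing rate is needed, and $\hat W$ need not converge. The proposition therefore covers recovery algorithms that stop at local optima or choose the ordering from the data.

\section{Discussion: scope and open questions}
\label{sec:disc}
Three limits should be kept in view. First, conclusiveness is an implication. Under misspecified dynamics there may be no supported $W$ at all, so a rejection does not show that the structure is wrong. Likewise, Proposition~\ref{prop:sample} concerns false support and says nothing about the size of the diagnostic.

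Second, \eqref{eq:crit} is an assumption on the true shocks. Heavy-tailed residuals do not establish it, because their tails may come from the omitted term. For the independent-shock model, Corollary~\ref{cor:five} shows that this assumption is exactly what is needed to dispense with all restrictions on the omitted term other than a moment.

Third, the counterexamples are existence results. The masking term may have a much larger variance than the shocks, and the function $g$ in Proposition~\ref{prop:dyn} is only shown to be measurable. The smallest omitted variance that supports a given wrong structure would be a natural sensitivity measure, and we have not determined it. The boundary case $\nu_{\max}=2\nu_{\min}+1$ of Corollary~\ref{cor:stable} is also open.

\section{Conclusion}
Whether independence of the recovered shocks can compensate for doubtful dynamics has an exact answer when the shocks are independent and the omitted term is restricted only by a moment. For Student shocks and finite variances, it validates the contemporaneous structure if and only if no shock has more than five degrees of freedom. With thinner tails, the same inference needs a further restriction, such as a light-tailed omitted term. An application that cites independence support as evidence for a structure should therefore state whether it relies on correct dynamics or on a tail condition.

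\appendix

\section{Masking: proofs for Section~\ref{sec:main}}
We write $\hat f(s)=\int e^{\ii s'x}f(x)\,dx$ and $f^{\otimes d}(x)=\prod_if(x_i)$. The $k$-fold convolution power is $f^{*k}$, with $f^{*0}$ the unit mass at zero.

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
\emph{Necessity.} Let $X=Z+M$ have independent coordinates with finite $p$th moments. Choose $l\in\Z^d$ with $c=\Pr(M\in l+[0,1)^d)>0$. For every $n\in\Z^d$,
\[
c\,\Pr(Z\in n+[0,1)^d)\le\prod_i\Pr(n_i+l_i\le X_i<n_i+l_i+2).
\]
So \eqref{eq:dom} holds with $w_k=c^{-1/d}\sum_i\Pr(k+l_i\le X_i<k+l_i+2)$, and $\sum_k(1+|k|)^pw_k<\infty$.

\emph{Sufficiency.} We shrink $Z$ until its law is close to a unit mass at low frequencies. We then invert it there by a Neumann series and choose a product law that keeps the series nonnegative.

\emph{Step 1: a small product bound.} Fix a real even Schwartz function $h$ with $\hat h=1$ on $[-1,1]$, and put $H=h^{\otimes d}$. For $0<\epsilon\le1$ let
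\[
r(x)=H(x)-EH(x-\epsilon Z).
\]
We claim that, for small $\epsilon$, there is an even function $\rho\ge0$ on $\R$ with
\begin{equation}\label{eq:rho}
|r|\le\rho^{\otimes d},\qquad\int\rho\le\tfrac14,\qquad\int|x|^p\rho(x)\,dx<\infty .
\end{equation}

Let $\omega(x)=(1+|x|)^{-p-2}$ on $\R$. Then $\omega(x-z)\le2^{p+2}\omega(x)$ for $|z|\le1$, and $|h|$ and $|h'|$ are bounded by multiples of $\omega$. Hence there is $c_1$ with
\[
|H|\le c_1\omega^{\otimes d},\qquad |H(x)-H(x-z)|\le c_1|z|\,\omega^{\otimes d}(x)\quad(|z|\le1).
\]
Splitting the expectation at $\epsilon|Z|=1$ gives
\[
|r(x)|\le c_1E\min(1,\epsilon|Z|)\,\omega^{\otimes d}(x)
+c_1E\bigl[\omega^{\otimes d}(x-\epsilon Z);\ \epsilon|Z|>1\bigr].
\]
Define functions on $\R$ by
\[
a(x)=\sum_{n\in\Z}w_n\,\omega(x-\epsilon n),\qquad
b(x)=\sum_{|n|>1/\epsilon-1}w_n\,\omega(x-\epsilon n).
\]
Both have finite $p$th moments. The integral of $a$ does not depend on $\epsilon$, and the integral of $b$ tends to zero with $\epsilon$.

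If $Z$ lies in the cube indexed by $(n_1,\dots,n_d)$, then $\omega(x_i-\epsilon Z_i)\le2^{p+2}\omega(x_i-\epsilon n_i)$. If also $\epsilon|Z|>1$, then $|n_i|>1/\epsilon-1$ for some $i$. Summing over cubes and using \eqref{eq:dom},
\[
|r(x)|\le c_1E\min(1,\epsilon|Z|)\,\omega^{\otimes d}(x)+c_2\sum_ib(x_i)\prod_{k\ne i}a(x_k),
\]
with $c_2$ independent of $\epsilon$.

Choose $\delta>0$ with $\delta\int(\omega+a)\le1/16$, and put $L=c_2\delta^{1-d}$. Then choose $\epsilon$ so small that $c_1E\min(1,\epsilon|Z|)\le\delta^d$ and $L\int b\le1/16$. Let $\rho_0=\delta\omega+\delta a+Lb$. Expanding the product shows that $|r|\le\rho_0^{\otimes d}$. Thus $\rho(x)=\rho_0(x)+\rho_0(-x)$ satisfies \eqref{eq:rho}.

\emph{Step 2: the product law.} Let $f_0$ be an even Schwartz probability density whose transform is supported in $[-1,1]$. For instance, normalize the square of a non-zero real even Schwartz function whose transform is supported in $[-\frac12,\frac12]$. Put
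\[
f=\Bigl(1-2\int\rho\Bigr)\sum_{k\ge0}(2\rho)^{*k}*f_0,\qquad F=f^{\otimes d}.
\]
Then $f$ is the density of an $f_0$ variable plus a geometric number of independent variables with density proportional to $\rho$. It is even, it has a finite $p$th moment, and $\hat f$ is supported in $[-1,1]$. Shifting the index of summation shows that
\begin{equation}\label{eq:super}
\rho*f\le f/2 .
\end{equation}

\emph{Step 3: the masking law.} Put $Q=\sum_{k\ge0}r^{*k}*F$. By \eqref{eq:rho} and \eqref{eq:super},
\[
|r^{*k}*F|\le(\rho^{*k}*f)^{\otimes d}\le2^{-kd}F .
\]
The series therefore converges in $L^1$, and $Q\ge\{1-(2^d-1)^{-1}\}F\ge0$.

Let $\varphi$ be the characteristic function of $\epsilon Z$. We have $\hat Q(1-\hat r)=\hat F$ and $|\hat r|<1$. On $[-1,1]^d$ we have $\hat H=1$, so $1-\hat r=\varphi$. Outside that cube both $\hat F$ and $\hat Q$ vanish. Hence $\hat Q\varphi=\hat F$ everywhere, and evaluation at zero gives $\int Q=1$.

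Let $M_0$ have density $Q$ and be independent of $Z$. Then $\epsilon Z+M_0$ has density $F$, and $M=M_0/\epsilon$ has all the stated properties.
\end{proof}

The next two lemmas treat a single shock.

\begin{lemma}\label{lem:line}
Let $a\in\R^d$, and let $I$ be a set of $k\ge1$ indices with $a_i\ne0$ for $i\in I$. Suppose that the coordinates $X_i$, $i\in I$, of a random vector $X$ are independent and have finite $p$th moments. Then, for every $R>0$,
\[
\sum_{n\in\Z}(1+|n|)^p\Pr(|X-na|\le R)^{1/k}<\infty .
\]
\end{lemma}
\begin{proof}
By independence, and because a geometric mean is at most the sum of its terms,
\[
\Pr(|X-na|\le R)^{1/k}\le\sum_{i\in I}\Pr(|X_i-na_i|\le R).
\]
Given $X_i$, at most $2R/|a_i|+1$ integers $n$ satisfy $|X_i-na_i|\le R$, and each has $|n|\le(|X_i|+R)/|a_i|$. The series is therefore bounded by a multiple of $\sum_{i\in I}E(1+|X_i|)^p$.
\end{proof}

\begin{lemma}\label{lem:col}
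If $a\in\R^d$ has exactly $k\ge1$ non-zero entries and $S_{p,k}(\xi)<\infty$, then $a\xi$ is $p$-maskable.
\end{lemma}
\begin{proof}
First, $S_{p,k}(c\xi)<\infty$ for every $c\ne0$. Indeed, the image of $[l,l+1)$ under multiplication by $c$ meets at most $|c|+2$ intervals $[n,n+1)$. For each of these, $1+|n|$ is at most a fixed multiple of $1+|l|$. The claim follows because $x\mapsto x^{1/k}$ is subadditive.

Let $I$ be the support of $a$, and put
\[
w_n=\mathbf 1\{n=0\}+\sum_{i\in I}\Pr(n\le a_i\xi<n+1)^{1/k}.
\]
The probability that $a\xi$ lies in the cube indexed by $(n_1,\dots,n_d)$ is zero unless $n_i=0$ for all $i\notin I$. It is at most the minimum over $i\in I$ of $\Pr(n_i\le a_i\xi<n_i+1)$, and so at most the geometric mean of these $k$ numbers. Thus \eqref{eq:dom} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Let $A=WC$ have columns $a_j$, and put $M=Wm$. The required omitted term exists exactly when $Ae$ is $p$-maskable.

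Suppose that $X=Ae+M$ has independent coordinates with finite $p$th moments. Choose $R_0$ so that $\{|M|\le R_0\}$ and every $\{|e_l|\le R_0\}$ have positive probability. Consider the event
\[
\{n\le e_j<n+1,\ \ |e_l|\le R_0\text{ for }l\ne j,\ \ |M|\le R_0\}.
\]
By Assumption~\ref{a:comp} and the independence of $M$ and $e$, its probability is at least $c\Pr(n\le e_j<n+1)$. On this event $|X-na_j|\le R$. The constants $c>0$ and $R$ do not depend on $n$, so
\begin{equation}\label{eq:lower}
\Pr(|X-na_j|\le R)\ge c\,\Pr(n\le e_j<n+1)\qquad(n\in\Z).
\end{equation}
Lemma~\ref{lem:line} now gives $S_{p,k_j}(e_j)<\infty$.

Conversely, let all these series be finite, and suppose first that the shocks are independent. Lemma~\ref{lem:col} gives a masking vector $M_j$ for each $a_je_j$. Take the $M_j$ independent of each other and of $e$. The vectors $a_je_j+M_j$ are then independent, and each has independent coordinates with finite $p$th moments. Their sum has the same property, so $Ae$ is $p$-maskable.

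Under Assumption~\ref{a:comp}, the cube probabilities of $Ae$ are at most a constant times those for independent shocks with the same marginals. The latter satisfy \eqref{eq:dom} by the necessity part of Theorem~\ref{thm:mask}. Hence so do the former, after $w$ is multiplied by a constant, and the sufficiency part applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
Inequality \eqref{eq:lower} does not use independence of the coordinates of $X$. If shock $j$ loads on two independent recovered shocks, Lemma~\ref{lem:line} with $k=2$ gives $S_{p,2}(e_j)<\infty$. So \eqref{eq:crit} and pairwise support imply correctness.

Now let $S_{p,2}(e_j)<\infty$ for some $j$. Form $W$ by adding a non-zero multiple of row $j$ of $C^{-1}$ to another row. Then $k_j=2$ and $k_l=1$ for $l\ne j$. By Theorem~\ref{thm:load}, this incorrect $W$ is supported under some omitted term, and $m=u-Ce$ has a finite $p$th moment.

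For the last claim, label the variables and shocks so that $C^{-1}$ is lower triangular. If $j<d$, add row $j$ to row $d$, which preserves triangularity. If $j=d$ and entry $(d,d-1)$ is zero, exchange the last two labels and use the previous case. Otherwise, add to row $d-1$ the multiple of row $d$ that cancels entry $(d-1,d-1)$. The result is triangular once the last two columns are exchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vol}]
For large $R_0$, the event that $|m_t|\le R_0$ and all $\sigma_{lt}\in[1/R_0,R_0]$ has positive probability. On it, the conditional probability given $\mathcal F_{t-1}$ that $n\le e_{jt}<n+1$ and $|e_{lt}|\le1$ for $l\neq j$ is at least $c(1+|n|)^{-\nu_j-1}$, for a constant $c>0$. With $a_j$ the $j$th column of $WC$, it follows that
\[
\Pr(|Wu_t-na_j|\le R)\ge c'(1+|n|)^{-\nu_j-1}
\]
for some $R$ and $c'>0$. If $a_j$ had two non-zero entries, Lemma~\ref{lem:line} would give $\sum_n(1+|n|)^{p-(\nu_j+1)/2}<\infty$. This contradicts $\nu_j\le2p+1$.
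\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Take $X=WCe+M$ as in the last sentence of Theorem~\ref{thm:mask}. Every non-zero linear combination of its coordinates has a compactly supported characteristic function, and so is non-Gaussian.

(i) Let the $m_t$ be i.i.d.\ copies of $W^{-1}M$. Then $m_t+Ce_t=W^{-1}X_t$, where the $X_t$ are i.i.d.\ copies of $X$.

(ii) Let $\pi$ be the law of $W^{-1}X$. It is symmetric about zero and has a density. Under $\pi$, the variable $|y_1|$ has a continuous distribution function, so there is a Borel map $G$ for which $G(|y_1|)$ has the law of $W^{-1}M$. Put $g(y)=G(|y_1|)$.

If $y_{t-1}\sim\pi$, then $g(y_{t-1})+Ce_t\sim\pi$, so $\pi$ is invariant. The transition density is everywhere positive, so the stationary chain is ergodic. For $h\ge1$, $E[y_{t+h}\mid y_t]$ is an even function of $y_t$, and symmetry of $\pi$ gives $E[y_{t+h}y_t']=0$. All population least-squares coefficients therefore vanish. Hence $u_t=y_t$, and $Wu_t$ has the law of $X$.
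\end{proof}

\section{Restricted dynamics: proofs for Section~\ref{sec:restr}}
We use three classical facts.
\begin{itemize}
\item[(a)] If a sum of independent variables is Gaussian, so is each summand (Cram\'er's theorem; see \citealp{lukacs1970}).
\item[(b)] A characteristic function that is analytic near zero is given by its Fourier integral in a horizontal strip, and any finite boundary of that strip meets the imaginary axis at a singular point \citep[Theorem~7.1.1]{lukacs1970}. In particular, if it continues analytically along the whole imaginary axis, the law is light-tailed.
\item[(c)] An entire function $K$ with $\operatorname{Re}K(z)\le c(1+|z|^2)$ is a polynomial of degree at most two. This follows from the Borel--Carath\'eodory inequality.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Write the two independent coordinates as $X=\sum_ja_je_j+M\in\R^2$, where $M$ is light-tailed and independent of $e$. Consider the shocks whose vector $a_j$ has two non-zero entries, and merge those with proportional vectors. Their contribution becomes $\sum_lv_l\xi_l$. Here the $\xi_l$ are independent, and the $v_l$ are pairwise non-proportional with no zero entry. By (a), it suffices to show that each $\xi_l$ is Gaussian. We treat $\xi_1$.

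\emph{Step 1: the $\xi_l$ are light-tailed.} Let $\chi_l$ and $\Psi$ be the continuous logarithms, vanishing at zero, of the characteristic functions of $\xi_l$ and $M$. Near the origin, independence gives
\begin{equation}\label{eq:fe}
\sum_l\chi_l(v_l's)+\Psi(s)=\beta_1(s_1)+\beta_2(s_2).
\end{equation}
The continuous functions $\beta_1$ and $\beta_2$ absorb the shocks that load on only one coordinate.

For $l\ne1$, choose $v_l^\perp\ne0$ orthogonal to $v_l$. Apply the operator
\[
D=\partial_1\partial_2\prod_{l\ne1}(v_l^\perp\cdot\nabla),
\]
of order $J$ say, to \eqref{eq:fe} in the sense of distributions. It annihilates every term except those in $\chi_1$ and $\Psi$. We obtain
\[
c\,\chi_1^{(J)}(v_1's)=-D\Psi(s),\qquad c=v_{11}v_{12}\prod_{l\ne1}v_1'v_l^\perp\ne0 .
\]
Fix $v\in\R^2$ with $v_1'v=1$. Near zero, $\chi_1^{(J)}$ then equals the function $z\mapsto-c^{-1}(D\Psi)(zv)$.

The characteristic function of $M$ is entire and is positive at purely imaginary arguments. The function $D\Psi$ is a polynomial in it and its derivatives, divided by a power of it. So $z\mapsto(D\Psi)(zv)$ is meromorphic, with no pole on the imaginary axis. Integrate $J$ times in a thin rectangle around any segment $[-\ii L,\ii L]$ and exponentiate. This continues the characteristic function of $\xi_1$ analytically along the segment. By (b), $\xi_1$ is light-tailed, and the same argument applies to every $\xi_l$.

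It follows that $Y=\sum_lv_l\xi_l+M$ is light-tailed. By \eqref{eq:fe}, its characteristic function factorizes near zero. Being entire, it factorizes everywhere, so $Y_1$ and $Y_2$ are independent.

\emph{Step 2: $\xi_1$ is Gaussian.} Rescale the two coordinates so that $v_1=(1,1)'$. Let $\Lambda$, $\Gamma$, $G_1$ and $G_2$ be the moment generating functions of $\xi_1$, $Y-v_1\xi_1$, $Y_1$ and $Y_2$. They are entire and satisfy
\begin{equation}\label{eq:mgf}
\Lambda(z+w)\,\Gamma(z,w)=G_1(z)\,G_2(w).
\end{equation}
If $\Lambda(z_0)=0$, then $G_1(z_0-w)G_2(w)=0$ for all $w$. This is impossible for two entire functions that are not identically zero. Hence $\Lambda=e^K$, with $K$ entire and $K(0)=0$.

On real arguments $\log\Gamma$ is convex. Take logarithms in \eqref{eq:mgf} and differentiate twice in $w$ at $w=0$. This gives
\[
K''(x)\le\operatorname{Var}(Y_2)\qquad\text{for all real }x .
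\]
Since $|\Lambda(x+\ii y)|\le\Lambda(x)$, we conclude that
\[
\operatorname{Re}K(x+\ii y)\le K(x)\le K'(0)x+\tfrac12\operatorname{Var}(Y_2)x^2 .
\]
By (c), $K$ has degree at most two, so $\xi_1$ is Gaussian.

This proves the first assertion, and with it conclusiveness when no shock is Gaussian. Conversely, let $e_j$ be Gaussian with variance $\sigma^2$. Let $WC$ be the identity with one further non-zero entry in column $j$, and call that column $a$. Take $Wm$ Gaussian with covariance $\sigma^2\{(a'a)I-aa'\}$. Then $ae_j+Wm$ has independent coordinates. So has $Wu$, although $W$ is incorrect.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Absorb locations into $m$ and scales into the columns $a_j$ of $WC$, so that each shock has characteristic function $(1+s^2)^{-1}$. Let $f$ be the logistic density with scale $\tau$, and put
\[
F=f^{\otimes d},\qquad Q=\prod_j\{1-(a_j\cdot\nabla)^2\}F .
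\]
The logistic density satisfies $|f^{(k)}|\le c_k\tau^{-k}f$ for each $k$. Hence $F/2\le Q\le3F/2$ for large $\tau$. Also $\hat Q(s)=\hat F(s)\prod_j\{1+(a_j's)^2\}$. So $Q$ is a probability density with exponential tails. If $Wm$ has density $Q$, then $Wu$ has density $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Both $u_t$ and $m_t=u_t-Ce_t$ satisfy bounds of the form \eqref{eq:stable}. In case (i), Jensen's inequality gives
\[
E\exp\Bigl(\lambda\sum_k\psi_k|e_{t-k}|\Bigr)\le E\exp\Bigl(\lambda|e_t|\sum_k\psi_k\Bigr)<\infty .
\]
So $m_t$ is light-tailed and Theorem~\ref{thm:light} applies.

In case (ii), suppose first that $\nu_{\max}<2\nu_{\min}+1$. Choose $p\ge1$ with $(\nu_{\max}-1)/2\le p<\nu_{\min}$. Minkowski's inequality gives $E|m_t|^p<\infty$, and Corollary~\ref{cor:five} applies by \eqref{eq:student}.

Now suppose that $\nu_{\max}>2\nu_{\min}+1$. Label the shocks so that $\nu_1=\nu_{\min}$ and $\nu_2=\nu_{\max}$, and choose $p$ with $\nu_1<p<(\nu_2-1)/2$. Let $WC$ be the identity with its second column replaced by $a=(1,1,0,\dots,0)'$. By Lemma~\ref{lem:col} and Theorem~\ref{thm:mask}, there is $M$ such that $ae_2+M$ has independent symmetric coordinates with finite $p$th moments. Take $M$ independent of $e$. Then $WCe+M$ has independent coordinates, and $m=W^{-1}M$ has mean zero and a finite $p$th moment.

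Since $p>\nu_1$, Markov's inequality shows that $|m|$ is stochastically dominated by $a_0+|e_1|$ for large $a_0$. Generate $|m_t|$ from $|e_{1,t-1}|$ by the increasing quantile transformation. Then use $|e_{2,t-1}|$ to draw $m_t$ from its conditional law given its norm. The resulting $m_t$ has the law of $m$, is an even function of $e_{t-1}$, and satisfies $|m_t|\le a_0+|e_{t-1}|$.

The process $y_t=m_t+Ce_t$ is therefore stable. It is serially uncorrelated, because $Em_t=0$ and $E[m_te_{t-1}']=0$. Its least-squares residual is $y_t$ itself, which supports the incorrect $W$.
\end{proof}

\section{The sample diagnostic: proof of Proposition~\ref{prop:sample}}
Let $\hat V$ be $\hat W$ with each row divided by the corresponding bandwidth. By the Fourier representation of the Gaussian kernel, dHSIC equals
\[
\int\Bigl|\phi(s)-\prod_i\phi_i(s_i)\Bigr|^2d\gamma(s).
\]
Here $\gamma$ is the standard Gaussian measure on $\R^d$, and $\phi$ and the $\phi_i$ are the joint and marginal empirical characteristic functions of $\hat V\hat u_t$. Let $\mathcal D(V)$ be the same expression for the law of $Vu_t$. It is continuous in $V$ and vanishes only if $V$ has independence support.

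Fix $\eta>0$. By tightness there is a compact set $\mathcal K$ of non-singular incorrect matrices with the following property. For all large $T$, outside an event of probability at most $\eta$, the inequality $\operatorname{dist}(\hat WC,\mathcal M)\ge\delta$ implies $\hat V\in\mathcal K$. By hypothesis, $\min_{\mathcal K}\mathcal D>0$.

\emph{Step 1: a uniform law of large numbers.} Let $\varphi$ be the characteristic function of $u_t$. For each position $\tau=1,\dots,\ell$ within a block, put
\[
\hat\varphi_\tau(v)=\frac1N\sum_{b=0}^{N-1}e^{\ii v'\hat u_{b\ell+\tau}},\qquad
\Delta_R=\frac1\ell\sum_{\tau=1}^{\ell}\sup_{|v|\le R}|\hat\varphi_\tau(v)-\varphi(v)| .
\]
We claim that $\Delta_R\to_p0$ for each $R$. Replacing $\hat u$ by $u$ changes $\Delta_R$ by at most a multiple of $\|\hat\Phi-\Phi\|\,T^{-1}\sum_t|x_t|$, which is $o_p(1)$.

After this replacement, fix $v$ and let $c_v(h)$ be the autocovariance of $e^{\ii v'u_t}$. By mixing, $c_v(h)\to0$. The variance of $\hat\varphi_\tau(v)$ is at most
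\[
\frac2N\sum_{b=0}^{N-1}\sup_{h\ge b}|c_v(h)|,
\]
which tends to zero uniformly in $\tau$ and $\ell$. The Lipschitz constant of $\hat\varphi_\tau$ has mean at most $dE|u_t|$. A finite net of values of $v$ now proves the claim.

The integrand of dHSIC is bounded by $4$. Hence, on $\{\hat V\in\mathcal K\}$, the observed statistic is $\mathcal D(\hat V)+o_p(1)$.

\emph{Step 2: the permuted statistic.} Condition on the data and on $\hat V$, and fix $s$. Write $\hat V_i'$ for row $i$ of $\hat V$. The permutations leave the marginal empirical characteristic functions unchanged. The permuted joint one has conditional mean
\[
\frac1\ell\sum_\tau\prod_i\hat\varphi_\tau(s_i\hat V_i).
\]
If all $|s_i\hat V_i|\le R$, both this mean and $\prod_i\phi_i(s_i)$ lie within $d\Delta_R$ of $\prod_i\varphi(s_i\hat V_i)$.

At each position $\tau$, the permuted function is an average of $N$ terms of modulus one. The images of two distinct blocks under a uniform permutation are within $1/N$, in total variation, of two independent uniform draws. Distinct terms thus have covariance at most $2(d-1)/N$ in modulus, and the variance of their average is at most $2d/N$. Averaging over $\tau$ preserves this bound.

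Integrate over a large ball in $s$, and bound the integrand by $4$ outside it. This shows that each permuted statistic is $o_p(1)$ on $\{\hat V\in\mathcal K\}$. Consequently, the probability that $\hat V\in\mathcal K$ and any of the $B$ permuted statistics reaches the observed one tends to zero. When none does, $\hat p=1/(B+1)\le\alpha$. The probability in the proposition therefore has upper limit at most $\eta$, and $\eta$ was arbitrary. \qed

\begin{thebibliography}{99}\small
\bibitem[Amengual et~al.(2024)]{amengual2024} Amengual, D., G.~Fiorentini and E.~Sentana (2024). Specification tests for non-Gaussian structural vector autoregressions. \emph{Journal of Econometrics} 244.
\bibitem[Bonhomme and Robin(2009)]{bonhomme2009} Bonhomme, S. and J.-M. Robin (2009). Consistent noisy independent component analysis. \emph{Journal of Econometrics} 149, 12--25.
\bibitem[Bryc(1995)]{bryc1995} Bryc, W. (1995). \emph{The Normal Distribution: Characterizations with Applications}. Springer.
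\bibitem[Comon(1994)]{comon1994} Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.
\bibitem[Davis and Ng(2023)]{davis2023} Davis, R. and S.~Ng (2023). Time series estimation of the dynamic effects of disaster-type shocks. \emph{Journal of Econometrics} 235, 180--201.
\bibitem[Doan Nguyen and Bucciol(2026)]{doan2026} Doan Nguyen, T.~A. and A.~Bucciol (2026). Persistence is not independence: a structural credibility protocol for distribution based recovery in VARLiNGAM. arXiv:2610.25238.
\bibitem[Duong et~al.(2026)]{duong2026} Duong, M.~D., A.~Moneta, F.~Lillo, C.~Giannetti and T.~A. Doan Nguyen (2026). Contemporaneous transmission networks and systemic risk in European banking. arXiv:2610.37487.
\bibitem[Entner and Hoyer(2011)]{entner2011} Entner, D. and P.~O. Hoyer (2011). Discovering unconfounded causal relationships using linear non-Gaussian models. In \emph{New Frontiers in Artificial Intelligence}, 181--195. Springer.
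\bibitem[Ferguson(1964)]{ferguson1964} Ferguson, T.~S. (1964). A characterization of the exponential distribution. \emph{Annals of Mathematical Statistics} 35, 1199--1207.
\bibitem[Fiorentini et~al.(2024)]{fiorentini2024} Fiorentini, G., A.~Moneta and F.~Papagni (2024). Identification of one independent shock in structural VARs. LEM Working Paper 2024/28.
\bibitem[Gnecco et~al.(2021)]{gnecco2021} Gnecco, N., N.~Meinshausen, J.~Peters and S.~Engelke (2021). Causal discovery in heavy-tailed models. \emph{Annals of Statistics} 49, 1755--1778.
\bibitem[Gouri\'eroux et~al.(2020)]{gourieroux2020} Gouri\'eroux, C., A.~Monfort and J.-P. Renne (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Review of Economic Studies} 87, 1915--1953.
\bibitem[Hyv\"arinen et~al.(2010)]{hyvarinen2010} Hyv\"arinen, A., K.~Zhang, S.~Shimizu and P.~O. Hoyer (2010). Estimation of a structural vector autoregression model using non-Gaussianity. \emph{Journal of Machine Learning Research} 11, 1709--1731.
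\bibitem[Kagan et~al.(1973)]{kagan1973} Kagan, A.~M., Yu.~V. Linnik and C.~R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem[Lanne et~al.(2017)]{lanne2017} Lanne, M., M.~Meitz and P.~Saikkonen (2017). Identification and estimation of non-Gaussian structural vector autoregressions. \emph{Journal of Econometrics} 196, 288--304.
\bibitem[Linnik and Ostrovskii(1977)]{linnik1977} Linnik, Yu.~V. and I.~V. Ostrovskii (1977). \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society.
\bibitem[Lukacs(1970)]{lukacs1970} Lukacs, E. (1970). \emph{Characteristic Functions} (2nd ed.). Griffin.
\bibitem[Mesters et~al.(2026)]{mesters2026} Mesters, G., A.~Ribot, A.~Seigal and P.~Zwiernik (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
\bibitem[Mesters and Zwiernik(2024)]{mesters2024} Mesters, G. and P.~Zwiernik (2024). Non-independent components analysis. \emph{Annals of Statistics} 52. arXiv:2206.13668.
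\bibitem[Moneta et~al.(2013)]{moneta2013} Moneta, A., D.~Entner, P.~O. Hoyer and A.~Coad (2013). Causal inference by independent component analysis: theory and applications. \emph{Oxford Bulletin of Economics and Statistics} 75, 705--730.
\bibitem[Montiel Olea et~al.(2022)]{montielolea2022} Montiel Olea, J.~L., M.~Plagborg-M{\o}ller and E.~Qian (2022). SVAR identification from higher moments: has the simultaneous causality problem been solved? \emph{AEA Papers and Proceedings} 112, 481--485.
\bibitem[Pfister et~al.(2018)]{pfister2018} Pfister, N., P.~B\"uhlmann, B.~Sch\"olkopf and J.~Peters (2018). Kernel-based tests for joint independence. \emph{Journal of the Royal Statistical Society, Series B} 80, 5--31.
\bibitem[Ruzsa and Sz\'ekely(1983)]{ruzsa1983} Ruzsa, I.~Z. and G.~J. Sz\'ekely (1983). Convolution quotients of nonnegative functions. \emph{Monatshefte f\"ur Mathematik} 95, 235--239.
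\bibitem[Shimizu et~al.(2006)]{shimizu2006} Shimizu, S., P.~O. Hoyer, A.~Hyv\"arinen and A.~Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research} 7, 2003--2030.
\bibitem[Tashiro et~al.(2014)]{tashiro2014} Tashiro, T., S.~Shimizu, A.~Hyv\"arinen and T.~Washio (2014). ParceLiNGAM: a causal ordering method robust against latent confounders. \emph{Neural Computation} 26, 57--83.
\bibitem[Wiener(1932)]{wiener1932} Wiener, N. (1932). Tauberian theorems. \emph{Annals of Mathematics} 33, 1--100.
\end{thebibliography}

\end{document}
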